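# What Survives a Random Frequency Mask? A Szegő-Type Forecasting Law for Spectral-Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-temporal graph neural networks filter a window of observations over a graph and then keep a random subset of its temporal modes. The existing guarantee for this step concerns reconstruction of the window. We determine what the step costs in forecasting, exactly in the limit of long windows, for every stationary process satisfying Szegő's condition. A Fourier mask of rate $p$ shared by all nodes retains the fraction $p/(1-(1-p)^2s^2)$ of the predictable variance at past–future canonical correlation $s$. Its retention therefore lies between $p$ and $1/(2-p)$, and both bounds are sharp. The cosine and sine transforms obey different laws, whose average is the Fourier law. We also find the least error attainable by any orthogonal projector on a scalar series. Finally, individual masks combined with a graph filter can exceed the ceiling $1/(2-p)$, with a gain given by a Christoffel function of the graph.

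## 1 Introduction

Spectral-temporal graph neural networks (SPTGNNs) forecast a multivariate time series by filtering it in two frequency domains. In the block studied by Jin et al. [1], a polynomial in the graph Laplacian mixes the nodes. An orthogonal projector, by default the discrete Fourier transform (DFT), then transforms each node's window. A mask keeps $S$ randomly chosen modes, and each node may have its own mask.

The mask is justified in [1] by a low-rank approximation bound for the observed window. That bound does not say how well the retained modes predict values outside the window. One might reason that Fourier coefficients are nearly uncorrelated, so that a fraction $p$ of them carries a fraction $p$ of the predictable variance. This is false. A forecast is assembled from small contributions of many modes, and their small correlations add up to a leading-order effect. We therefore ask:

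> **Q1.** What forecast error remains after random mode selection?
>
> **Q2.** How much predictable variance can a shared mask retain?
>
> **Q3.** Does the choice of orthogonal projector matter?
>
> **Q4.** What does the graph filter contribute when the masks are individual?

Our contributions are as follows.

- We find the limiting error for every invertible graph filter and a general class of masks (**Q1**; Theorem 1). The spectral density may be unbounded and may have zeros, so long memory is covered.
- We solve the shared case in closed form, with sharp universal bounds and separate laws for the Fourier, cosine and sine transforms (**Q2, Q3**; Theorem 2). For scalar series we also optimize over all orthogonal projectors (**Q3**; Theorem 3).
- We show that a graph filter acts as an erasure code for individual masks, and we compute its gain (**Q4**; Theorem 4).

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 develops the theory, Sec. 5 applies it to graph filter design, and Sec. 6 evaluates the formulas. Sec. 7 concludes. Proofs are in ***Appendix A***.

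## 2 Related Work

### 2.1 Random Mode Selection

FEDformer [2] uses random Fourier modes and analyzes them through column sampling [3]. Under a coherence assumption, $O(k^2/\epsilon^2)$ columns approximate the matrix of Fourier coefficients within a factor $1+\epsilon$ of its best rank-$k$ error. Jin et al. [1, Lemma 2] extend this bound to filtered coefficients. Neither statement involves a future value.

### 2.2 Prediction Theory

Prediction from the whole past is described by the Kolmogorov–Szegő formula [4] and its multivariate extension [5]. The angle between past and future, and the associated canonical correlations, were studied in [6], [7]. Subba Rao and Yang [8] give an exact boundary correction to the DFT for short-memory series with spectral density bounded away from zero. They identify the effect of the window's ends, but use all modes.

### 2.3 Erasures, Sketches and Dropout

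Özçelikkale et al. [9] study which unitary transform best protects a Gaussian vector against erasures, measured by total reconstruction error. Sketches that are asymptotically free of the data act like ridge regularization [10]. A Fourier mask is far from that regime, since it nearly commutes with a stationary covariance. Our upper bounds on the error use the unbiased reweighting familiar from dropout [11].

## 3 Preliminary

Write $z=e^{i\theta}$, and let $\int$ denote the average over the unit circle. For a matrix weight $M\succeq0$, put $\|h\|_M^2=\int h^*Mh$ and $\|h\|=\|h\|_I$. For $A\subseteq[N]$, let $\mathbb C^A$ be the space of vectors supported on $A$.

**Stationary Series.**

**Definition 1.** A centered stationary process $X_t\in\mathbb R^N$ is *regular* if $\mathbb E X_sX_t^\top=\int z^{t-s}f$ for an integrable $f\succeq0$ satisfying Szegő's condition $\int\log\det f>-\infty$. It is *reversible* if $f(-\theta)=f(\theta)$.

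We identify $\sum_t a_t^\top X_t$ with the trigonometric polynomial $\sum_t a_tz^t$. The closed span of the process then becomes $\mathcal H=L^2(f)$. The past $\mathcal H_-$ and future $\mathcal H_+$ are the closed spans of the exponents $t<0$ and $t\ge0$, with orthogonal projections $\mathsf E_\pm$. The window $\mathcal W_T$ is spanned by $-T\le t<0$.

A *target* is a real random variable $Y\in\mathcal H$, such as a future value at one node. Its best linear forecast from the whole past is $\hat Y=\mathsf E_-Y$. We assume $\hat Y\ne0$.

**Canonical Correlations.** Let $\mathsf C$ be the positive square root of $\mathsf E_-\mathsf E_+$ on $\mathcal H_-$. Its spectrum consists of the canonical correlations between past and future.

For a reversible process we use a signed square root instead. Time reversal $(Jh)(z)=z^{-1}h(1/z)$ is then a unitary involution exchanging $\mathcal H_-$ and $\mathcal H_+$. We set $\mathsf C=\mathsf E_-J$ on $\mathcal H_-$, which is self-adjoint and again satisfies $\mathsf C^2=\mathsf E_-\mathsf E_+$.

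In both cases, $\nu_Y$ denotes the spectral measure of $\mathsf C$ at $\hat Y/\|\hat Y\|_f$. It is a probability measure on $[-1,1]$. For a scalar AR(1) series with coefficient $\phi$, every future target has $\nu_Y=\delta_\phi$.

**Masked Blocks.** Fix a weighted undirected graph with normalized Laplacian $\hat L$, and an invertible real filter $G=g(\hat L)$. We consider three projectors on the window:

- the DFT, with vectors $e^{-i\theta_kt}$, where $\theta_k=2\pi k/T$ and $0\le k\le T/2$;
- the cosine transform (DCT), with vectors $\cos(\theta_k(t+\frac12))$, where $\theta_k=\pi k/T$ and $0\le k\le T$;
- the sine transform (DST), with vectors $\sin(\theta_k(t+\frac12))$ and the same frequencies as the DCT.

Real and imaginary parts of a Fourier mode are kept together. One vector in each of the last two lists is zero.

**Definition 2.** A *mask* is a family of independent sets $A_k\subseteq[N]$, independent of $X$, with $\Pr(A_k=A)=\pi_A(\theta_k)$. Here the $\pi_A$ are continuous even functions and $\pi_{[N]}>0$. Node $n$ retains mode $k$ of its filtered series $(GX_t)_n$ when $n\in A_k$.

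A *shared* mask of rate $p\in(0,1)$ has $A_k=[N]$ with probability $p$, and $A_k=\emptyset$ otherwise. *Individual* masks of rate $p$ include each node independently with probability $p$. We write $\gamma=(1-p)/p$.

## 4 A Theoretical Framework of Masked Forecasting

### 4.1 General Formulation

Let $\mathcal R_T(Y)$ be the least mean squared error of a linear forecast of $Y$ from all retained modes, given the mask. It is a lower bound for every linear network built on those modes. For Gaussian data it is also a lower bound for every nonlinear one.

Let $\Pi_A(\theta)$ be the orthogonal projection of $\mathbb C^N$ onto $f(\theta)^{1/2}G\,\mathbb C^A$, and put

$$
\Pi=\sum_A\pi_A\Pi_A,\qquad \Omega=f^{1/2}(\Pi^{-1}-I)f^{1/2}.
$$

Since $\pi_{[N]}I\preceq\Pi\preceq I$, we have $0\preceq\Omega\preceq Cf$ for a constant $C$. Finally, define

$$
B(u,v)=\begin{cases}u+v&\text{for the DFT},\\ (u+Ju)/\sqrt2&\text{for the DCT},\\ (u-Ju)/\sqrt2&\text{for the DST}.\end{cases}
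$$

**Theorem 1.** *Let $X$ be regular, and also reversible if the DCT or DST is used. For every target $Y$, we have $\mathbb E|\mathcal R_T(Y)-\mathcal R(Y)|\to0$ as $T\to\infty$, where*

$$
\mathcal R(Y)=\min_{u\in\mathcal H_-,\ v\in\mathcal H_+}\Big\{\|Y-u\|_f^2+\|v\|_f^2+\|B(u,v)\|_\Omega^2\Big\}.\tag{1}
$$

Here $u$ holds the forecast weights at the recent end of the window, and $v$ holds those at the old end. The mask acts like additive noise with spectrum $\Omega$. For the DFT this noise wraps around the window. The oldest observations then help to cancel noise in the newest ones, even though they are asymptotically uncorrelated with the target.

### 4.2 Forecasting Power of Shared Masks

Define the ***retention*** as the fraction of predictable variance that survives:

$$
\eta=\frac{\|Y\|_f^2-\mathcal R(Y)}{\|\hat Y\|_f^2}.
$$

**Theorem 2.** *For a regular process and a shared mask of rate $p$,*

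$$
\eta_{\rm DFT}=\int_{-1}^1\frac{p\,d\nu_Y(s)}{1-(1-p)^2s^2},\qquad\text{and hence}\qquad p\le\eta_{\rm DFT}\le\frac1{2-p}.\tag{2}
$$

*Both bounds are sharp. If the process is reversible, then*

$$
\eta_{\rm DCT}=\int_{-1}^1\frac{p\,d\nu_Y(s)}{1+(1-p)s},\qquad
\eta_{\rm DST}=\int_{-1}^1\frac{p\,d\nu_Y(s)}{1-(1-p)s},\tag{3}
$$

*and $\eta_{\rm DFT}=(\eta_{\rm DCT}+\eta_{\rm DST})/2$.*

Thus discarding a random half of the Fourier modes loses at least a third of the predictable variance, whatever the graph, filter, horizon or regular process. The next statement treats the fixed number $S$ of modes used in [1].

**Proposition 1.** *Suppose that each mask consists of exactly $S$ uniformly chosen modes.*

1. *If the retained fraction tends to $p\in(0,1)$, the limit (1) is unchanged, for shared or individual masks.*
2. *For a shared Fourier mask with $S=o(T)$, the expected retention has upper limit at most $\frac12\nu_Y(\{-1,1\})$. This is zero when $f^{-1}$ is integrable.*

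In particular, a fixed number of shared random modes retains nothing in the limit for a stable vector autoregression with nonsingular noise.

**Role of the Assumptions.** Regularity cannot be dropped. Consider a random sinusoid of frequency $\omega$ with $\omega/2\pi$ irrational. Any one Fourier mode with $0<\theta_k<\pi$ determines it, because the $2\times2$ Cauchy matrix with entries $1/(e^{\pm i\omega}-e^{\pm i\theta_k})$ is nonsingular.

The ceiling in (2) also requires a uniform rate. For a shared Fourier mask with rate function $p(\theta)$, taking $(u,v)=(\hat Y,0)$ in (1) bounds the lost variance by $\int\frac{1-p}{p}\hat Y^*f\hat Y$. For a unit-variance AR(1) series and $Y=X_0$, this tends to zero as $\phi\to1$ whenever $p(0)=1$.

### 4.3 Design of Space Projectors

Consider graph diffusion $X_t=h(\hat L)X_{t-1}+\varepsilon_t$, with isotropic white noise and $0\le h<1$. Its graph modes are uncorrelated AR(1) series. For a future target, $\nu_Y$ is therefore supported on the nonnegative values $h(\lambda_i)$, and Theorem 2 gives

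$$
\eta_{\rm DCT}\le p\le\eta_{\rm DFT}\le\eta_{\rm DST}.
$$

A projector that decorrelates the window exactly retains $p$ in expectation, because explained variances then add. Any improvement must come from correlations between modes. The following finite-dimensional bound limits that improvement.

For $\Sigma\succ0$, let $\Sigma^{[A]}$ be the inverse of the principal submatrix $\Sigma_{AA}$, padded with zeros. Let $\operatorname{Diag}$ denote the diagonal part of a matrix.

**Lemma 1.** *If $A$ contains each index independently with probability $p$, then*

$$
(\Sigma+\gamma\operatorname{Diag}\Sigma)^{-1}\preceq\mathbb E\,\Sigma^{[A]}\preceq\big(\Sigma+\gamma(\operatorname{Diag}(\Sigma^{-1}))^{-1}\big)^{-1}.
$$

**Theorem 3.** *Let $X$ be scalar and regular, and put $f_{\min}=\operatorname{ess\,inf}f$. Let $\mathcal R_T^U$ be the error when the window is transformed by a real orthogonal matrix $U$ and each coordinate is kept independently with probability $p$. Then*

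$$
\lim_{T\to\infty}\inf_U\mathbb E\,\mathcal R_T^U(Y)=\inf_u\big\{\|Y-u\|_f^2+\gamma f_{\min}\|u\|^2\big\},\tag{4}
$$

*where $u$ ranges over polynomials with negative exponents. For $Y=X_0$, this equals*

$$
\exp\Big(\int\log(f+\gamma f_{\min})\Big)-\gamma f_{\min}.
$$

*Asymptotically lossless orthogonal projectors exist if and only if $f_{\min}=0$.*

### 4.4 Connection to Related Work

Without a mask, (1) is classical prediction from the whole past. Theorem 1 extends it under the classical regularity hypothesis, without the decay and positivity assumptions of [8].

The three transforms are asymptotically equivalent for compressing Markov signals [12], yet (2) and (3) separate them at leading order for forecasting. Our results do not contradict the reconstruction bounds of [1], [2]. They show that orthogonality of the projector does not make random selection harmless for prediction.

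## 5 Methodology: Graph Filters as Erasure Codes

A shared mask has $\Pi=pI$ for every $G$. Individual masks have the same budget, $\operatorname{tr}\Pi=pN$, but the graph filter can now redistribute it among graph modes.

Let $e$ be a real unit eigenvector of $\hat L$ with eigenvalue $\lambda_0$. Define a probability measure $\mu$ on the graph spectrum, and its reciprocal Christoffel function, by

$$
\int\psi\,d\mu=\sum_ne_n^2\,[\psi(\hat L)]_{nn},\qquad
\mathcal K_K^{-1}=\min\Big\{\int g^2d\mu:\ \deg g\le K,\ g(\lambda_0)=1\Big\}.
$$

**Theorem 4.** *Let $X$ be regular, put $x_t=e^\top X_t$ and $f_e=e^\top fe$, and assume $f\preceq\kappa f_eI$. Let $Y$ lie in the closed span of $(x_t)$. Use individual Fourier masks of rate $p$, and define $p'$ by*

$$
\frac{p'}{1-p'}=\frac{\mathcal K_K}{\kappa}\cdot\frac p{1-p}.\tag{5}
$$

*Then the infimum of $\mathcal R(Y)$ over invertible filters of degree at most $K$ is at most the limiting error for the scalar series $x$ masked at rate $p'$.*

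*The factor $\mathcal K_K$ is sharp as $p\to0$. On a vertex-transitive graph carrying independent copies of an AR(1) series, the best retention for $Y=x_0$ is $(1+o(1))\,\mathcal K_K\,p/(1-\phi^2)$.*

**Gegenbauer Convolution.** Take $\lambda_0=0$. Suppose that, in the variable $y=1-\lambda$, the first $2K$ moments of $\mu$ match those of the normalized weight $(1-y^2)^{\alpha-1/2}$, with $\alpha>0$. This idealization parallels the choice of basis in [1].

The Gegenbauer polynomials have squared norm $\frac{\alpha}{k+\alpha}P_k^\alpha(1)$ for this weight, where $P_k^\alpha(1)=\binom{k+2\alpha-1}{k}$. Cauchy–Schwarz then gives the minimizing filter and its gain:

$$
g(\hat L)\propto\sum_{k=0}^K\Big(1+\frac k\alpha\Big)P_k^\alpha(I-\hat L),\qquad
\mathcal K_K=\sum_{k=0}^K\Big(1+\frac k\alpha\Big)\binom{k+2\alpha-1}{k}\asymp K^{2\alpha+1}.
$$

For $\alpha=1$ and $K=4$, the gain is $55$. The same extremal polynomial problem underlies accelerated gossip [13]. Here it measures protection against erased temporal modes.

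## 6 Evaluation

We evaluate the formulas on a cycle of at least nine nodes carrying independent copies of an AR(1) series. The target is the next network mean, and $p=1/4$. A degree-4 filter can average nine consecutive nodes, so $\mathcal K_4=9$ and $p'=3/4$. The entries are limiting retentions computed from the theorems, not experimental results.

| Projector and mask | $\phi=0.5$ | $\phi=0.9$ | $\phi=0.99$ |
|---|---|---|---|
| DCT, shared | 0.182 | 0.149 | 0.143 |
| Exact decorrelation, shared | 0.250 | 0.250 | 0.250 |
| DFT, shared | 0.291 | 0.459 | 0.557 |
| DST, shared | 0.400 | 0.769 | 0.971 |
| Best orthogonal projector, shared | 0.536 | 0.900 | 0.990 |
| DFT, individual, best filter with $K=4$ | ≥ 0.761 | ≥ 0.789 | ≥ 0.798 |

The shared DFT stays below its ceiling $4/7$. Individual masks exceed that ceiling with the same expected number of coefficients. For highly persistent series, the DST is close to the best orthogonal projector.

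## 7 Conclusion

We have determined the forecasting cost of random mode selection in a spectral-temporal block. Uniform shared Fourier masks have a universal ceiling. A sine transform, a nonuniform rate, or individual masks with a graph filter can exceed it.

The limit theorems give no convergence rate. They assume a fixed graph and optimal forecast weights, so they do not measure any benefit of masking for estimation from finite data. They also concern only the masked branch. A residual connection carrying the raw window, as in the full model of [1], bypasses the mask.

## Appendix A: Proofs

We use three classical results.

- **Spectral factorization** [5]. Under Szegő's condition, $f=O_-^*O_-=O_+^*O_+$ for square-integrable $N\times N$ functions $O_-$ and $O_+$ having only nonpositive and only nonnegative exponents, respectively.
- **M. Riesz's theorem.** The Fourier projections $\mathsf P_+$ and $\mathsf P_-$ onto nonnegative and negative exponents are bounded on $L^{3/2}$.
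- **The Kolmogorov–Szegő formula** [4]. For an integrable scalar weight $w\ge0$, we have $\inf_u\|1-u\|_w^2=\exp\int\log w$, where $u$ ranges over polynomials with negative exponents.

Polynomials are vector-valued trigonometric polynomials unless stated otherwise, and $\rightharpoonup$ denotes weak convergence.

### A.1 Two Sampling Lemmas

For the DFT, let $\ell=T$ and $\mathcal E=I$. For the DCT and DST, let $\ell=2T$ and $\mathcal E=(I\pm J)/\sqrt2$, with the plus sign for the DCT. Put $\zeta_k=e^{2\pi ik/\ell}$ for $k\in\mathbb Z/\ell$, and extend the mask by $A_{-k}=A_k$.

For $P=\sum a_tz^t\in\mathcal W_T$, the value $(\mathcal EP)(\zeta_k)$ is a nonzero multiple of the inner product of $(a_t)$ with the $k$th transform vector. These vectors are orthogonal, so the retained modes span

$$
\mathcal V_T=\{P\in\mathcal W_T:\ (\mathcal EP)(\zeta_k)\in G\,\mathbb C^{A_k}\text{ for all }k\}.\tag{6}
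$$

Thus $\mathcal R_T(Y)=\min_{P\in\mathcal V_T}\|Y-P\|_f^2$.

Let $I_k$ be the arc of measure $1/\ell$ centered at $\zeta_k$, and let $[Q]$ be the step function equal to $Q(\zeta_k)$ on $I_k$. Discrete Parseval gives

$$
\|[\mathcal EP]\|=\|P\|\qquad(P\in\mathcal W_T).\tag{7}
$$

A bound on $\|P\|_f$ does not bound these samples in $L^2$ when $f$ has zeros. We control them instead through

$$
d(Q)=\int\log(1+|Q|).
$$

This functional is subadditive and satisfies $d(Q)\le\|Q\|_{L^1}$ and $d(\mathcal EQ)\le2d(Q)$. Convergence in $d$ implies convergence in measure. Since $1+ab\le(1+a)(1+b)$ for $a,b\ge0$, every matrix function $M$ satisfies

$$
d(MQ)\le\delta^{-2}\|M\|_{L^1}+d(\delta^2Q)\qquad(\delta>0).\tag{8}
$$

The first lemma is a quadrature inequality of the type proved in [14]. We include a short proof.

**Lemma 2.** *If $\ell\ge2$ and $Q$ has exponents in $[-2\ell,2\ell]$, then $d([Q])\le4e^4d(Q)$.*

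*Proof.* The function $F=z^{2\ell}Q$ is an analytic polynomial of degree at most $4\ell$. Hence $\log(1+|F|)$ is subharmonic, and its circle means increase with the radius.

The discs of radius $1/\ell$ about the $\zeta_k$ are disjoint. They lie in an annulus of area $4\pi/\ell$ and outer radius $r=1+1/\ell$. The sub-mean inequality on these discs gives

$$
d([Q])\le4\int\log(1+|F(rz)|).
$$

Put $F^\#(z)=z^{4\ell}F(1/z)$. Then $|F(rz)|\le e^4|F^\#(\bar z/r)|$ for $|z|=1$. Use $\log(1+e^4a)\le e^4\log(1+a)$, and increase the radius for $F^\#$ from $1/r$ to $1$. ∎

The second lemma is the main step. It gives a weighted form of (7) for polynomials whose weak limits vanish at both ends of the window.

**Lemma 3.** *Assume the hypotheses of Theorem 1. Let $R_T\in\mathcal W_T$ satisfy $R_T\rightharpoonup0$ and $z^TR_T\rightharpoonup0$ in $\mathcal H$, along a sequence $T\to\infty$. Then there are $W_T\in L^2$ such that*

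1. $\|W_T\|\le\|R_T\|_f$;
2. $W_T\rightharpoonup0$ *in* $L^2$;
3. $W_T-f^{1/2}[\mathcal ER_T]\to0$ *in measure.*

*Proof.* Put $U_T=f^{1/2}R_T$. Both $U_T$ and $z^TU_T$ are bounded and weakly null in $L^2$. Let $\tilde R_T$ be the part of the Fourier series of $U_T$ with exponents in $[-T,-1]$, and set $W_T=[\mathcal E\tilde R_T]$. Claim 1 follows from (7).

For fixed $j$ and large $T$, the vector $\int W_T[z^{-j}]$ is a constant multiple of one Fourier coefficient of $U_T$, of index $j$, $-1-j$ or $j-T$. It therefore tends to zero. Since $[z^{-j}]\to z^{-j}$ uniformly, claim 2 follows.

For claim 3, we first show that

$$
\|U_T-\tilde R_T\|_{L^1}\to0.\tag{9}
$$

Write $U_T=\Phi r_T$, where $\Phi=f^{1/2}O_-^{-1}$ is unitary almost everywhere and $r_T=O_-R_T$. The functions $r_T$ have only negative exponents, and they are bounded and weakly null in $L^2$.

Choose a matrix polynomial $\Phi_0$ with $\|\Phi-\Phi_0\|_{L^6}\le\epsilon$. Hölder's inequality and Riesz's theorem give $\|\mathsf P_+((\Phi-\Phi_0)r_T)\|_{L^{3/2}}=O(\epsilon)$, uniformly in $T$. The term $\mathsf P_+(\Phi_0r_T)$ involves a fixed finite set of coefficients of $r_T$, so it tends to zero. Hence $\mathsf P_+U_T\to0$ in $L^{3/2}$.

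The same argument with $O_+z^TR_T$ gives $\mathsf P_-(z^TU_T)\to0$. Now (9) follows from

$$
U_T-\tilde R_T=\mathsf P_+U_T+z^{-T}\mathsf P_-(z^TU_T).
$$

We next transfer (9) to the grid. Let $w$ be the least eigenvalue of $f$. Since $w\ge\det f/(\operatorname{tr}f)^{N-1}$, the function $\log w$ is integrable. From $|R_T|\le w^{-1/2}|U_T|$ and dominated convergence,

$$
\epsilon(\delta):=\sup_Td(\delta^2R_T)\le\delta\sup_T\|U_T\|+d(\delta w^{-1/2})\longrightarrow0\qquad(\delta\to0).
$$

Choose a Fejér mean $\Psi$ of $f^{1/2}$ with $\|f^{1/2}-\Psi\|_{L^1}\le\delta^3$. In the reversible case $\Psi$ is even, so it commutes with $\mathcal E$ for all three projectors. Therefore

$$
W_T-f^{1/2}[\mathcal ER_T]=[\mathcal E(\tilde R_T-\Psi R_T)]+([\Psi]-f^{1/2})[\mathcal ER_T].
$$

By (8) and (9), $\limsup d(\tilde R_T-\Psi R_T)\le\delta+\epsilon(\delta)$. Lemma 2 bounds the upper limit of $d$ of the first term by $8e^4(\delta+\epsilon(\delta))$.

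Also $[\Psi]\to\Psi$ uniformly. By (8) and Lemma 2, the upper limit for the second term is at most $\delta+8e^4\epsilon(\delta)$. Letting $\delta\to0$ proves claim 3. ∎

### A.2 Proof of Theorem 1

The functional in (1) is continuous, convex and coercive, so its minimum exists.

**Equidistribution.** Let $\chi_{T,A}$ be the indicator of the union of the arcs $I_k$ with $A_k=A$. For the DCT and DST, put $\sigma_T=[z^T]$, which equals $(-1)^k$ on $I_k$. For the DFT, put $\sigma_T=0$.

Apply Hoeffding's inequality and the Borel–Cantelli lemma to integrals over arcs with rational endpoints. Almost surely, for every $A$,

$$
\chi_{T,A}\to\pi_A,\qquad \sigma_T\chi_{T,A}\to0\qquad\text{weak-}*\text{ in }L^\infty.\tag{10}
$$

The lower bound uses only (10). It therefore also holds for deterministic masks with this property, such as keeping every third Fourier mode.

**Lower Bound.** Let $P_T\in\mathcal V_T$ be the optimal forecast, so $\|P_T\|_f\le\|Y\|_f$. Pass to a subsequence realizing $\liminf\mathcal R_T$ on which

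$$
P_T\rightharpoonup u\in\mathcal H_-,\qquad z^TP_T\rightharpoonup v\in\mathcal H_+.
$$

Choose polynomials $u_T\to u$ and $v_T\to v$ in $\mathcal H$, with negative and nonnegative exponents respectively. Let them change so slowly that their degrees are below $T$, and that $[Q]-Q\to0$ uniformly for $Q=u_T,v_T,Ju_T,Jv_T$. Put

$$
R_T=P_T-u_T-z^{-T}v_T\in\mathcal W_T.
$$

The Riemann–Lebesgue lemma gives $z^{\pm T}h\rightharpoonup0$ for every $h\in\mathcal H$. Hence $R_T$ satisfies the hypotheses of Lemma 3, and

$$
\mathcal R_T(Y)=\|Y-u\|_f^2+\|v\|_f^2+\|R_T\|_f^2+o(1).\tag{11}
$$

Put $b=f^{1/2}B(u,v)$ and $b'=f^{1/2}\mathcal Ev$. Evaluating $z^{\pm T}$ on the grid and applying Lemma 3 gives

$$
f^{1/2}[\mathcal EP_T]-(b+\sigma_Tb'+W_T)\to0\quad\text{in measure}.
$$

Let $\Pi_T=\sum_A\chi_{T,A}\Pi_A$, which is an orthogonal projection at almost every frequency. By (6), $(I-\Pi_T)f^{1/2}[\mathcal EP_T]=0$. Thus

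$$
(I-\Pi_T)(b+\sigma_Tb'+W_T)\to0
$$

in measure. The sequence is bounded in $L^2$, so it also tends to zero weakly.

Test it against $h=\Pi^{-1}b$, and write

$$
q=\langle b,(\Pi^{-1}-I)b\rangle=\|B(u,v)\|_\Omega^2.
$$

By (10), $\langle W_T,(I-\Pi_T)h\rangle\to-q$. Since $W_T\rightharpoonup0$, it follows that

$$
\langle W_T,(\Pi_T-\Pi)h\rangle\to q.
$$

On the other hand, $\Pi_T^2=\Pi_T$ and (10) give

$$
\|(\Pi_T-\Pi)h\|^2\to\langle(\Pi-\Pi^2)h,h\rangle=q.
$$

Expanding $\|W_T-(\Pi_T-\Pi)h\|^2\ge0$ yields $\liminf\|W_T\|^2\ge q$. By claim 1 of Lemma 3 and (11), $\liminf\mathcal R_T(Y)\ge\mathcal R(Y)$ almost surely.

**Upper Bound.** By continuity, it suffices to match the value in (1) for polynomials $u$ and $v$. For the DCT and DST we may take $v=0$. Put $\beta=B(u,v)$ and

$$
c_A^0=f^{-1/2}\Pi_A\Pi^{-1}f^{1/2}\beta.
$$

These functions belong to $\mathcal H$, take values in $G\,\mathbb C^A$, and satisfy

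$$
\sum_A\pi_Ac_A^0=\beta,\qquad \sum_A\|c_A^0-\beta\|_{\pi_Af}^2=\|\beta\|_\Omega^2.
$$

For $A\ne[N]$, approximate $c_A^0$ in $\mathcal H$ by a polynomial $c_A$ with values in the same subspace, by truncating and taking Fejér means. Define the continuous function $c_{[N]}$ by $\sum_A\pi_Ac_A=\beta$. It is unconstrained because $G$ is invertible. For any $\epsilon>0$, we can arrange that

$$
\int\operatorname{tr}(f\Gamma)\le\|\beta\|_\Omega^2+\epsilon,\qquad \Gamma=\sum_A\pi_A(c_A-\beta)(c_A-\beta)^*.
$$

For the DCT and DST we have $Jc_A^0=\pm c_A^0$, and we symmetrize the approximants so that $Jc_A=\pm c_A$.

Define

$$
\xi_k=(c_{A_k}-\beta)(\zeta_k),\qquad D_k(z)=T^{-1/2}\sum_{t=-T}^{-1}(z/\zeta_k)^t,\qquad Z_T=\ell^{-1/2}\sum_k\xi_kD_k.
$$

Then $(\mathcal EZ_T)(\zeta_k)=\xi_k$. For the DFT this is Fourier inversion. In the other cases, the unique interpolant $Q$ of $(\xi_k)$ with exponents in $[-T,T-1]$ satisfies $Q=\pm JQ$. Its negative part is $Z_T/\sqrt2$, so $Q=\mathcal EZ_T$.

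By (6), $u+z^{-T}v+Z_T\in\mathcal V_T$ for large $T$. Since $\mathbb EZ_T=0$,

$$
\mathbb E\mathcal R_T(Y)\le\|Y-u\|_f^2+\|v\|_f^2+\mathbb E\|Z_T\|_f^2+o(1).
$$

The $\xi_k$ are bounded, centered, and independent across the pairs $\{k,-k\}$. Hence

$$
\mathbb EZ_TZ_T^*=\frac1\ell\sum_k\Gamma(\zeta_k)|D_k|^2+\frac1\ell\sum_{k\ne-k}\mathbb E[\xi_k\xi_{-k}^*]\,D_k\overline{D_{-k}}.
$$

We have $\ell^{-1}\sum_k|D_k|^2=1$ and $|D_k(z)|\le2/(\sqrt T\,|z-\zeta_k|)$. Both sums are therefore uniformly bounded, and the first tends to $\Gamma(z)$. The second tends to zero for $z\ne\pm1$, because one of $\zeta_k,\zeta_{-k}$ is at distance at least $|\operatorname{Im}z|$ from $z$.

Dominated convergence gives $\mathbb E\|Z_T\|_f^2\to\int\operatorname{tr}(f\Gamma)$. Thus $\limsup\mathbb E\mathcal R_T\le\mathcal R$. The lower bound and $\mathcal R_T\ge0$ give $\mathbb E(\mathcal R-\mathcal R_T)_+\to0$. Together these prove the theorem. ∎

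### A.3 Proof of Theorem 2

Here $\Omega=\gamma f$, and $1+\gamma=1/p$. For the DFT, the minimizing $v$ in (1) is $-(1-p)\mathsf E_+u$. For the other projectors, $v=0$ and $\|B(u,v)\|_f^2=\langle(I\pm\mathsf C)u,u\rangle_f$. In every case the remaining functional is

$$
\|Y\|_f^2-2\operatorname{Re}\langle\hat Y,u\rangle_f+p^{-1}\langle\mathsf Mu,u\rangle_f,
$$

where $\mathsf M=I-(1-p)^2\mathsf C^2$ for the DFT and $\mathsf M=I\pm(1-p)\mathsf C$ otherwise.

Its minimum is $\|Y\|_f^2-p\langle\mathsf M^{-1}\hat Y,\hat Y\rangle_f$. The spectral theorem gives the three formulas. The bounds follow from $0\le s^2\le1$, and the averaging identity is a partial fraction decomposition. AR(1) series with $\phi\to0$ and $\phi\to1$ show sharpness. ∎

### A.4 Proof of Proposition 1

Give the modes independent uniform marks, and keep the $S$ smallest. With probability tending to one, this mask lies between the masks of rates $p-\epsilon$ and $p+\epsilon$ defined by the same marks. The error is monotone in the mask. The limit (1) is continuous in $p$, because $\Pi^{-1}$ is continuous in $p$ uniformly in $\theta$. This proves claim 1.

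If $S=o(T)$, the mask lies inside one of any fixed rate $\epsilon$, with probability tending to one. As $p\to0$, the integrand in (2) tends boundedly to $\frac12\mathbf 1_{\{s^2=1\}}$. This gives the bound in claim 2.

The eigenspace of $\mathsf C^2$ at $1$ is $\mathcal H_-\cap\mathcal H_+$. If $f^{-1}$ is integrable, Cauchy–Schwarz embeds $\mathcal H$ continuously in $L^1$. Every element of the intersection then has all Fourier coefficients zero, so the intersection is trivial. ∎

### A.5 Proof of Lemma 1

For every vector $r$,

$$
r^*\Sigma^{[A]}r=\max_{a\in\mathbb C^A}\{2\operatorname{Re}r^*a-a^*\Sigma a\}.
$$

Substitute the dropout vector $a_k=\mathbf 1_{\{k\in A\}}b_k/p$, for a fixed $b$. The expected value of the expression in braces is

$$
2\operatorname{Re}r^*b-b^*(\Sigma+\gamma\operatorname{Diag}\Sigma)b.\tag{12}
$$

Maximizing over $b$ proves the first inequality.

Put $Q=\Sigma^{-1}$. The Schur complement formula gives $\Sigma^{[A]}=Q-QQ^{[A^c]}Q$. Apply the first inequality to $Q$ and $A^c$, which has rate $1-p$:

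$$
\mathbb E\Sigma^{[A]}\preceq Q-Q(Q+\gamma^{-1}\operatorname{Diag}Q)^{-1}Q=\big(\Sigma+\gamma(\operatorname{Diag}Q)^{-1}\big)^{-1}.
$$

The last step is the Woodbury identity. ∎

### A.6 Proof of Theorem 3

Let $\Sigma$ be the covariance of the transformed window, and let $r$ be its covariance with $Y$. Then $\mathcal R_T^U=\|Y\|_f^2-r^\top\Sigma^{[A]}r$. Since $\Sigma\succeq f_{\min}I$, we have $1/(\Sigma^{-1})_{kk}\ge f_{\min}$. Lemma 1 gives

$$
\mathbb E\mathcal R_T^U\ge\|Y\|_f^2-r^\top(\Sigma+\gamma f_{\min}I)^{-1}r=\min_{u\in\mathcal W_T}\{\|Y-u\|_f^2+\gamma f_{\min}\|u\|^2\}.
$$

This proves the lower bound in (4).

For the upper bound, it suffices to consider nonzero $u$ with real coefficients. Fix $\epsilon>0$. Choose a polynomial $q$ with real coefficients, $\|q\|=1$ and $\|q\|_f^2\le f_{\min}+\epsilon$. A normalized Fejér mean of high order of the indicator of $\{f<f_{\min}+\epsilon/2\}$ has these properties.

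Fix $m$. For large $T$, the window contains $u$ and $m-1$ shifts of $q$, all with disjoint sets of exponents. Their real span has an orthonormal basis $b_1,\dots,b_m$, for the unweighted norm, in which $u=\|u\|m^{-1/2}\sum_kb_k$. Extend this basis to form the rows of $U$. By (12) and invariance of the trace,

$$
\begin{aligned}
\mathbb E\mathcal R_T^U&\le\|Y-u\|_f^2+\frac{\gamma\|u\|^2}{m}\sum_k\|b_k\|_f^2\\
&\le\|Y-u\|_f^2+\gamma(f_{\min}+\epsilon)\|u\|^2+\frac{\gamma\|u\|_f^2}{m}.
\end{aligned}
$$

Let $T\to\infty$, then $m\to\infty$ and $\epsilon\to0$. This proves (4).

For $Y=X_0$, the functional in (4) equals $\|1-u\|_{f+\gamma f_{\min}}^2-\gamma f_{\min}$, so the Kolmogorov–Szegő formula applies.

If $f_{\min}=0$, then (4) equals $\|Y-\hat Y\|_f^2$. If $f_{\min}>0$, this equality would give a sequence converging to $\hat Y$ in $L^2(f)$ and to zero in $L^2$. That contradicts $\hat Y\ne0$. ∎

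### A.7 Proof of Theorem 4

At each frequency put $\Sigma=GfG$. Then $\Pi_A=f^{1/2}G\Sigma^{[A]}Gf^{1/2}$, so Lemma 1 gives

$$
\Omega=G^{-1}\big((\mathbb E\Sigma^{[A]})^{-1}-\Sigma\big)G^{-1}\preceq\gamma\,G^{-1}\operatorname{Diag}(GfG)\,G^{-1}.
$$

Normalize $g(\lambda_0)=1$, so that $G^{-1}e=e$. It follows that

$$
e^\top\Omega e\le\gamma\sum_ne_n^2(GfG)_{nn}\le\gamma\kappa f_e\int g^2d\mu.
$$

Invertible filters approach the minimum $\mathcal K_K^{-1}$, by adding a small constant to a minimizer and renormalizing. Restrict $u$ and $v$ in (1) to scalar functions times $e$. The resulting bound tends to the scalar problem for $x$, with $\gamma$ replaced by $\gamma\kappa/\mathcal K_K=(1-p')/p'$. The series $x$ is regular because $f_e$ is at least the least eigenvalue of $f$. This proves the first assertion.

For sharpness, $f$ is a scalar function times $I$, so $\Pi$ is a constant real symmetric matrix. Diagonalizing it splits (1) into scalar problems whose rates are its eigenvalues. By Theorem 2,

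$$
\eta=e^\top\Pi\big(I-\phi^2(I-\Pi)^2\big)^{-1}e\le\frac{e^\top\Pi e}{1-\phi^2}.
$$

Vertex transitivity gives $(G^2)_{nn}=\int g^2d\mu$ for every $n$. Separating the events $|A|=1$ and $|A|\ge2$, we obtain

$$
e^\top\Pi e\le p\sum_n\frac{e_n^2}{(G^2)_{nn}}+N^2p^2\le p\,\mathcal K_K+N^2p^2,
$$

uniformly in $g$. The first assertion, with $\kappa=1$, gives the matching lower bound

$$
\sup_g\eta\ge\frac{p'}{1-(1-p')^2\phi^2}=(1+o(1))\frac{\mathcal K_K\,p}{1-\phi^2}.\qquad∎
$$
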